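# Sum-of-Squares Certificates for Two Real Quadratic Constraints Have No Dimension-Free Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every lower bound for a strictly feasible complex quadratic problem with two quadratic constraints can be certified by two constant multipliers. This fails for real variables, but the Positivstellensatz certifies every strict lower bound once polynomial multipliers and a polynomial denominator are allowed. We show that the degree of these polynomials cannot be bounded independently of the dimension. For every large $n$ there is an open set of two trust region problems in $\mathbb R^n$, with positive optimal value, for which every such certificate of nonnegativity has degree $\Omega(\log n)$, whatever its denominator. The same bound holds for some complex problems with three constraints. For strictly feasible ellipsoidal constraints, a dimension-free degree bound therefore exists exactly in the cases covered by the classical S-lemmas: one real constraint, or at most two complex ones.

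## 1 Introduction

We study certificates of lower bounds for the quadratic problem

$$(QP_{\mathbb F})\qquad \min_{x\in\mathbb F^n}\{f_0(x): f_1(x)\ge0,\dots,f_m(x)\ge 0\}, \tag{1}$$

where $\mathbb F$ is $\mathbb R$ or $\mathbb C$ and $f_j(x)=x^*A_jx+2\Re(b_j^*x)+c_j$, with $A_j=A_j^*\in\mathbb F^{n\times n}$, $b_j\in\mathbb F^n$ and $c_j\in\mathbb R$. Our main interest is the real case with $m=2$. It contains the two trust region problem of Celis, Dennis and Tapia [11],

$$(TTRS)\qquad \min_{x\in\mathbb R^n}\{f_0(x):\|x\|\le\Delta,\ \|A^Tx+c\|\le\Delta'\}. \tag{2}$$

Suppose that (1) is strictly feasible and that $f_0$ is nonnegative on the feasible set. With one real constraint, the S-lemma [18] explains this nonnegativity by an identity

$$f_0=\sum_j\alpha_jf_j+\text{a sum of squares of affine functions},\qquad \alpha_j\ge0. \tag{3}$$

Fradkov and Yakubovich [12] obtained (3) for two complex constraints. Beck and Eldar [3] used their result to prove strong duality in that case. For two real constraints, where (3) can fail, they derived a sufficient condition for a zero duality gap.

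Much has since been learned about the real case. Ai and Zhang [1] characterized the instances of (TTRS) that have a gap. Bienstock [4] showed that (TTRS) can be solved to any prescribed accuracy in polynomial time. Blekherman and Dunbar [5], building on work of Agrachev, described the infeasibility of three quadratic inequalities in topological terms. Successively stronger semidefinite relaxations of (TTRS) appear in [9, 2, 10].

The standard algebraic replacement for (3) is the Positivstellensatz [21, 17]. It uses an identity

$$\sigma f_0=\tau, \tag{4}$$

where $\sigma\neq0$ and $\tau$ are sums of products of constraints, weighted by sums of squares of polynomials. Lasserre's relaxations [15] use identities of this kind with $\sigma=1$.

The denominator $\sigma$ makes an essential difference. Without it, uniform degree bounds can fail already in a fixed dimension [20]. With it, each fixed dimension has a degree that suffices for all instances with positive optimal value [16]. One may therefore hope that a single degree works for two real constraints in all dimensions. This would be a real counterpart of the complex S-lemma, and every strict lower bound could be verified by a semidefinite feasibility problem of polynomial size.

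We prove that no such degree exists. The required degree grows at least logarithmically with $n$, even for two ellipsoids, a strictly positive objective and generic data. Complex problems show the same growth as soon as a third constraint is added.

The closest earlier lower bounds that allow denominators are those of Grigoriev [13], Grigoriev and Vorobjov [14], and Blekherman, Gouveia and Pfeiffer [6]. Their bounds are larger than ours, but their constructions rest on systems whose number of equations grows with the dimension. Degree bounds on curves and surfaces are proved in [8, 7]. We know of no earlier lower bound of this kind for two quadratic constraints. We borrow two ideas. Reznick [19] combined rescaling with the closedness of the cone of sums of squares to rule out uniform denominators. Blekherman, Smith and Velasco [8] obtained lower bounds from degenerations in which additional real points appear.

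Section 2 defines the certificates and states the main theorem with its consequences. Section 3 contains the core of the proof: a nonnegative quartic, quadratic in all but two of its variables, that has no denominator of low degree. Section 4 transfers this obstruction to the intersection of two ellipsoids. Two elementary lemmas are proved in the appendix.

**Notation:** The optimal value of a problem (P) is val(P), and $(a;b)$ is the column obtained by stacking $a$ on $b$. Polynomials have real coefficients. On $\mathbb C^n$ they are polynomials in the real and imaginary parts of the variables. For a vector $h$ of polynomials, $\|h\|^2$ is the sum of the squares of its entries, and its degree is the largest degree of an entry.

## 2 Polynomial Multipliers for $(QP_{\mathbb F})$

We first define the certificates and recall what is known about their existence. We then state the lower bound.

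### 2.1 Certificates

An instance of (1) is called *ellipsoidal* if $f_1,\dots,f_m$ are strongly concave and are all positive at some point. Let

$$T_d=\Big\{\sum_{I\subseteq\{1,\dots,m\}}\|h_I\|^2\prod_{j\in I}f_j\ :\ h_I\text{ is a polynomial vector of degree at most }d\Big\}. \tag{5}$$

A *certificate of order $d$* for $f_0$ is an identity (4) with $\sigma,\tau\in T_d$ and $\sigma\ne0$. For an ellipsoidal instance, $\sigma$ is positive on a dense subset of the feasible set. A certificate therefore proves that $\mathrm{val}(QP_{\mathbb F})\ge0$.

**Theorem 2.1 (S-lemmas [18, 12]).** *Suppose that (1) is strictly feasible with nonnegative optimal value. If $\mathbb F=\mathbb R$ and $m=1$, or if $\mathbb F=\mathbb C$ and $m\le2$, then (3) holds. In particular, $f_0$ has a certificate of order $1$.*

**Theorem 2.2 (Positivstellensatz [21, 16]).** *For all $n$ and $m$ there is a $d$ with the following property. Whenever $f_0$ is positive on the feasible set of (1), there are $\sigma,\tau\in T_d$ with $\sigma f_0=1+\tau$.*

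If the feasible set is nonempty, the last identity forces $\sigma\neq0$ and is a certificate in our sense.

### 2.2 The lower bound

Our main result shows that the order in Theorem 2.2 must depend on $n$ as soon as Theorem 2.1 ceases to apply.

**Theorem 2.3 (No dimension-free degree bound).** *Let $d\ge1$ and $n\ge2^{80d}$.*

1. *For $\mathbb F=\mathbb R$ and $m=2$, there is a nonempty open set of ellipsoidal instances that have positive optimal value and no certificate of order $d$.*
2. *For $\mathbb F=\mathbb C$ and $m=3$, there is an ellipsoidal instance that has positive optimal value and no certificate of order $d$.*

The proof occupies Sections 3 and 4. An affine change of variables puts each instance of part 1 in the form (2). Since these instances form an open set, they include instances with rational data, and no genericity assumption can exclude them.

**Corollary 2.1.** *Fix $\mathbb F$ and $m\ge1$. The following are equivalent:*

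*(i) There is a $d$ such that every ellipsoidal instance with positive optimal value, in any dimension, has a certificate of order $d$.*

*(ii) Either $\mathbb F=\mathbb R$ and $m=1$, or $\mathbb F=\mathbb C$ and $m\le2$.*

**Proof:** Theorem 2.1 gives (ii) $\Rightarrow$ (i). If (ii) fails, take an instance from Theorem 2.3 with no certificate of order $d+m$, and repeat $f_1$ until there are $m$ constraints. Even powers of $f_1$ can be absorbed into the squares in (5). A certificate of order $d$ for the new instance would thus give one of order $d+m$ for the original instance. □

The theorem also applies to the strengthened dual problems

$$(D_d)\qquad \sup\{\lambda: f_0-\lambda\text{ has a certificate of order }d\}.$$

For $d\ge1$, these are at least as strong as the Lagrangian dual and Lasserre's relaxation of order $d$.

**Corollary 2.2.** *The instances of Theorem 2.3 satisfy $\mathrm{val}(D_d)\le0<\mathrm{val}(QP_{\mathbb F})$.*

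**Proof:** If $\sigma(f_0-\lambda)=\tau$ with $\lambda\ge0$, then $\sigma f_0=\tau+\lambda\sigma$ is a certificate for $f_0$. □

For large $n$, an order that is exact for all instances of (TTRS) must therefore exceed $\frac1{80}\log_2n$. The Gram matrices representing (5) then have $\binom{n+d}{d}=n^{\Omega(\log n)}$ rows.

**Remark:** We do not prove a matching upper bound for general instances of (TTRS). The proof also uses compactness, so it does not estimate the size of the gap or the bit length of the data.

## 3 A Quartic with No Multiplier of Low Degree

In this section there are no constraints. We say that a polynomial $f$ has a *multiplier of order $e$* if $\|h\|^2f=\|g\|^2$ for polynomial vectors $h$ and $g$, where $h\neq0$ and $\deg h\le e$. Section 3.1 defines a quartic without such a multiplier. Sections 3.2 and 3.3 supply two lemmas, and Section 3.4 combines them.

### 3.1 The polynomial

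Fix $e\ge1$ and put

$$W=3e+3,\qquad K=3W+2.$$

Partition $\{1,\dots,B\}$ into blocks $J_1,\dots,J_K$ of sizes $|J_k|=4^k(e+1)$, where $B$ is the sum of these sizes.

The construction has two parameters $\delta,\varepsilon\in(0,1)$. Define decreasing scales by

$$a_0=1,\qquad a_k=a_{k-1}\,\varepsilon^{(W+2)^{K+1-k}}\quad(1\le k\le K+1).$$

Summing a geometric series gives the only properties of the scales that we need:

$$\frac{a_k}{a_{k-1}}\le\varepsilon,\qquad \frac{a_l}{a_{l-1}}\Big(\frac{a_l}{a_k}\Big)^{W}\le\varepsilon\quad(1\le l<k). \tag{6}$$

For $a\in\mathbb R$ and $y=(y_0;y_1;y_2)$, let

$$\mu^a(y)=a^3y_0+ay_2,\qquad \nu^a(y)=(a^3y_0-ay_2;\ 2a^2y_1).$$

These linear maps satisfy

$$\|\nu^a(y)\|^2=\mu^a(y)^2+4a^4(y_1^2-y_0y_2). \tag{7}$$

For scalar variables $t,u$, write $\hat u=(1;u;u^2)$ and define

$$q_j(t)=(t-j)^2+\delta^2,\qquad r_j^a(t,u)=\big((t-j)\mu^a(\hat u);\ \delta\nu^a(\hat u)\big). \tag{8}$$

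By (7), $\|r_j^a\|^2=q_j\,\mu^a(\hat u)^2$. For $j\in J_k$ we abbreviate $\mu_j=\mu^{a_k}$, $\nu_j=\nu^{a_k}$ and $r_j=r_j^{a_k}$.

The polynomial, in the variables $t,u\in\mathbb R$ and $x_1,\dots,x_B\in\mathbb R^3$, is

$$\Phi=\sum_{j=1}^B\Big(q_j\|x_j\|^2-2x_j^Tr_j+\mu_j(\hat u)^2\Big)=\sum_{j=1}^Bq_j\Big\|x_j-\frac{r_j}{q_j}\Big\|^2. \tag{9}$$

It is a nonnegative quartic, and it is quadratic in $x$.

**Theorem 3.1.** *There exist $\delta,\varepsilon\in(0,1)$ for which $\Phi$ has no multiplier of order $e$.*

The following observations motivate the proof. The $j$th summand of (9) becomes a sum of squares when multiplied by $q_j$. It also does so when multiplied by $\mu_j^2=\mu_j(\hat u)^2$, because

$$\mu_j^2\big(q_j\|x_j\|^2-2x_j^Tr_j+\mu_j^2\big)=\|x_j\times r_j\|^2+(x_j^Tr_j-\mu_j^2)^2. \tag{10}$$

Thus a multiplier can handle the block $J_k$ in two ways. It can have a zero near every $t=j$ with $j\in J_k$, or it can change its rate of growth at the scale $u\approx a_k$. We show that one of these must happen.

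A multiplier of low degree has few changes of growth rate, so for some block it needs many zeros. Its degree in $t$ alone does not limit their number, since the variables $x_j$ of earlier blocks can imitate the functions $1/q_j$. The blocks grow geometrically in order to outnumber these extra zeros.

**Remark:** By (10), $h=\prod_{k=1}^K(a_k^2+u^2)$ gives a multiplier of order $2K=18e+22$. The least order for the polynomial of Theorem 3.1 is therefore $\Theta(\log B)$.

### 3.2 Selecting a block

The first lemma lets $\varepsilon$ tend to zero and isolates a block at whose scale the growth rate does not change.

**Lemma 3.1.** *Fix $\delta$, and suppose that $\Phi$ has a multiplier of order $e$ for every $\varepsilon\in(0,1)$. Then there are $k\in\{2,\dots,K\}$ and polynomial vectors $H\ne0$ and $G$ in the variables $t\in\mathbb R$, $\xi_1,\dots,\xi_B\in\mathbb R^3$ such that*

$$\|H\|^2\sum_{j=1}^Bq_j\|\xi_j\|^2=\|G\|^2 \tag{11}$$

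*and the following hold:*

*(i) $H$ and $G$ have degree less than $|J_k|$ in $t$ and at most $e+1$ in $\xi$.*

*(ii) For every $j\in J_k$ and $a\in\mathbb R$, they remain polynomial vectors when $\xi_j$ is replaced by $\xi_j-r_j^a(t,1)/q_j(t)$.*

**Proof:** *Step 1: a change of variables.* Give $t$ weight $0$, give $u$ weight $1$, and give each coordinate of $x$ and $\xi$ weight $3$.

For each $\varepsilon$ choose $h\neq0$ and $g$ with $\|h\|^2\Phi=\|g\|^2$ and $\deg h\le e$. The polynomial $\Phi$ has weight $6$ and degree $2$ in $t$. By Lemma A.1, the vector $(u^3h;g)$ has weight at most $W$ and degree at most $e+1$ in $t$. By the same lemma, we may assume that the lengths of $h$ and $g$ do not depend on $\varepsilon$.

Substitute $x_j=\xi_j+r_j/q_j$ for all $j$ in $(u^3h;g)$, and call the result $F=(F';F'')$. Then $F\ne0$ and

$$\|F'\|^2\sum_jq_j\|\xi_j\|^2=u^6\|F''\|^2. \tag{12}$$

We regard $F$ as a polynomial vector in $(u,\xi)$, of weight at most $W$, whose coefficients are rational functions of $t$. Its *pole order at $j$* is the largest order of a pole of a coefficient at the zeros of $q_j$. If there is no such pole, we call it *pole-free at $j$*.

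Every coefficient occurring in Steps 1–4 is $O(|t|^{e+1})$ at infinity and has a denominator dividing $\prod_jq_j^{3W}$. Since $\delta$ is fixed, all vectors in these steps lie in one finite-dimensional space. In particular, a bound on a pole order is preserved under limits. As a norm $N(F)$, we use the largest absolute value taken by a coefficient of $F$ on $0\le t\le1$.

Let $F_w$ be the part of $F$ of weight $w$. For $\lambda>0$ put

$$F^{[\lambda]}(t,u,\xi)=F(t,\lambda u,\lambda^3\xi)=\sum_w\lambda^wF_w.$$

Then $N(F^{[\lambda]})=\max_w\lambda^wN(F_w)$, and $F^{[\lambda]}$ also satisfies (12).

Let $S_j^a$ be the operator that replaces $\xi_j$ by $\xi_j-r_j^a(t,u)/q_j$. It depends polynomially on $a$, and $S_j^0$ is the identity. Since $r_j^{\lambda a}(t,\lambda u)=\lambda^3r_j^a(t,u)$, we have

$$(S_j^aF)^{[\lambda]}=S_j^{a/\lambda}F^{[\lambda]}. \tag{13}$$

For $j\in J_l$, the operator $S_j^{a_l}$ undoes the substitution for $x_j$. Different $q_j$ have no common zero, so

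$$S_j^{a_l}F\ \text{ is pole-free at }j\qquad(j\in J_l). \tag{14}$$

*Step 2: the choice of $k$.* For $0\le l\le K+1$, let $w_l\in\{0,\dots,W\}$ maximize $a_l^wN(F_w)$. The scales strictly decrease, so $w_0\ge w_1\ge\dots\ge w_{K+1}$. Restrict $\varepsilon$ to a sequence tending to zero along which these integers are constant.

Choose $k$ so that $l=k+1$ maximizes $w_l+l/3$. This quantity is at least $W+1$ for $l=K+1$, and less than $W+1$ for $l\le2$. Hence $2\le k\le K$. For $l\le k+1$ we have

$$0\le w_l-w_{k+1}\le (k+1-l)/3.$$

Writing $w=w_{k+1}$, we obtain

$$w_{k-1}=w_k=w_{k+1}=w,\qquad w_{l-1}-w\le k-l\quad(1\le l<k). \tag{15}$$

Normalize $F$ so that $N(F_w)=1$. By maximality at the scales $a_{k-1}$ and $a_{k+1}$,

$$a_k^{w'-w}N(F_{w'})\le\begin{cases}(a_k/a_{k-1})^{w'-w},&w'>w,\\ (a_{k+1}/a_k)^{w-w'},&w'<w.\end{cases}$$

Both bounds are at most $\varepsilon$. After passing to a subsequence, $F_w$ and $\widehat F=a_k^{-w}F^{[a_k]}$ therefore converge to the same vector $\bar F$. This limit is nonzero, is homogeneous of weight $w$, and satisfies (12).

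*Step 3: poles in the blocks $J_l$ with $l\ge k$.* By (13) and (14), $S_j^{a_l/a_k}\widehat F$ is pole-free at $j$ for $j\in J_l$.

If $l>k$, then $a_l/a_k\to0$, so $\bar F$ is pole-free at $j$.

If $l=k$, then $S_j^1\bar F$ is pole-free at $j$. By (13) and the homogeneity of $\bar F$, so is $S_j^a\bar F$ for every $a>0$. Polynomial dependence on $a$ extends this to all real $a$. Taking $a=0$ shows that $\bar F$ itself is pole-free at $j$.

*Step 4: poles in the blocks $J_l$ with $l<k$.* We claim that $\bar F$ has pole order at most $k-l$ at each $j\in J_l$.

Let $E=S_j^{a_l}F$, which is pole-free at $j$. Taylor's formula gives

$$F=\sum_{p\ge0}\frac{1}{p!\,q_j^p}\,\big((r_j^{a_l})^T\nabla_{\xi_j}\big)^pE.$$

By (8), the operator $(r_j^{a})^T\nabla_{\xi_j}$ is a sum of three terms. They lower the weight by $1$, $2$ and $3$, and carry the factors $a$, $a^2$ and $a^3$, respectively. Consequently,

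$$F_w=\sum_{w'\ge w}a_l^{\,w'-w}L_{w'-w}E_{w'}, \tag{16}$$

where $L_c$ is a linear operator, independent of $\varepsilon$, that raises the pole order at $j$ by at most $c$.

Put $\bar w=w_{l-1}$. The operators $S_j^a$ with $0\le a\le1$ are uniformly bounded. Thus (13) gives a constant $C$, independent of $\varepsilon$, with

$$a_{l-1}^{w'}N(E_{w'})\le C\,N(F^{[a_{l-1}]})=C\,a_{l-1}^{\bar w}N(F_{\bar w})\le C\,a_{l-1}^{\bar w}\,a_k^{w-\bar w}.$$

The last inequality uses maximality at the scale $a_k$. For $w'>\bar w$, it follows from (6) that

$$a_l^{\,w'-w}N(E_{w'})\le C\Big(\frac{a_l}{a_{l-1}}\Big)^{w'-\bar w}\Big(\frac{a_l}{a_k}\Big)^{\bar w-w}\le C\varepsilon.$$

So the terms of (16) with $w'>\bar w$ tend to zero. The sum of the remaining terms has pole order at most $\bar w-w$, which is at most $k-l$ by (15). This proves the claim.

*Step 5: clearing denominators.* By Steps 3 and 4, multiplying $\bar F$ by $\prod_{l<k}\prod_{j\in J_l}q_j^{k-l}$ gives a polynomial vector. Its degree in $t$ is at most

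$$(e+1)\Big(1+2\sum_{l<k}(k-l)4^l\Big)\le(e+1)\Big(1+\frac89\,4^k\Big)<|J_k|,$$

where we used $k\ge2$.

Set $u=1$ and call the result $(H;G)$. It is nonzero because $\bar F$ is homogeneous. Identity (12) becomes (11), which forces $H\ne0$. The degree in $\xi$ is at most $W/3=e+1$, so (i) holds. Property (ii) follows from Step 3. □

### 3.3 A divisibility property

Property (ii) forces the leading coefficients to be divisible by powers of $q_j$.

**Lemma 3.2.** *Fix $j$ and $\delta$, and write $q=q_j$ and $R_a=r_j^a(t,1)$. Let $P(t,\xi)$ be a polynomial of degree $p$ in $\xi\in\mathbb R^3$, with leading form $P_p$ in $\xi$. If $P(t,\xi-R_a/q)$ is a polynomial for every $a\in\mathbb R$, then $q^{\lceil p/2\rceil}$ divides $P_p$.*

**Proof:** We may assume that $p\ge1$. For $a,b\in\mathbb R$, put $V=R_a-R_b$ and

$$\varphi(s)=P(t,\,sV-R_a/q).$$

Then $\varphi(s+1/q)=P(t,\,sV-R_b/q)$. By hypothesis, both $\varphi(s)$ and $\varphi(s+1/q)$ have coefficients in $\mathbb R[t]$.

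Let $p_1=\lceil p/2\rceil$ and $p_2=p+1-p_1\ge p_1$. The coefficient of $s^p$ in $\varphi$ is $P_p(t,V)$. By partial fractions over the field $\mathbb R(t)$, it equals the sum of the residues of

$$\frac{\varphi(s)}{s^{p_1}(s-1/q)^{p_2}}$$

at $s=0$ and $s=1/q$. We have

$$(s-1/q)^{-p_2}=q^{p_2}(qs-1)^{-p_2},\qquad (s+1/q)^{-p_1}=q^{p_1}(qs+1)^{-p_1},$$

and the power series of $(qs\pm1)^{-1}$ in $s$ have coefficients in $\mathbb R[t]$. Hence the first residue lies in $q^{p_2}\mathbb R[t]$ and the second in $q^{p_1}\mathbb R[t]$. It follows that $q^{p_1}$ divides $P_p(t,R_a-R_b)$ for all real $a,b$.

Write $P_p=q^c\widetilde P$ with $q\nmid\widetilde P$, and let $t_0=j+i\delta$. Then $\widetilde P(t_0,\cdot)$ is a nonzero form on $\mathbb C^3$. If $c<p_1$, this form vanishes at $R_a(t_0)-R_b(t_0)$ for all real $a,b$, and hence for all complex $a,b$.

The vector

$$R_a(t_0)=\delta\,\big(i(a^3+a);\ a^3-a;\ 2a^2\big)$$

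is the image of $(a^3;a^2;a)$ under a fixed invertible linear map. Moreover,

$$(a^3;a^2;a)-(b^3;b^2;b)=(a-b)\big((a+b)^2-ab;\ a+b;\ 1\big).$$

Since $a+b$ and $ab$ can be prescribed arbitrarily, the multiples of these differences are dense in $\mathbb C^3$. The form $\widetilde P(t_0,\cdot)$ would then vanish identically, a contradiction. Thus $c\ge p_1$. □

### 3.4 Proof of Theorem 3.1

Suppose that $\Phi$ has a multiplier of order $e$ for all $\delta$ and $\varepsilon$. For each $\delta$, take $k$, $H$ and $G$ from Lemma 3.1. Replace each of the vectors $H$ and $G$ by its part of highest total degree in $\xi$. By Lemma A.1, identity (11) still holds.

Write monomials as $\xi^\beta$, and let $|\beta_j|$ be the degree of $\xi^\beta$ in $\xi_j$. We claim that in every entry of the new $H$ and $G$,

$$q_j^{\lceil|\beta_j|/2\rceil}\ \text{ divides the coefficient of }\xi^\beta\qquad(j\in J_k). \tag{17}$$

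To see this, expand an entry of the original vector in monomials of the variables $\xi_{j'}$, $j'\ne j$. Each nonzero coefficient is a polynomial in $(t,\xi_j)$ that satisfies the hypothesis of Lemma 3.2. Its contribution to the part of highest total degree is either zero or its own leading form. This proves (17).

Now let $\delta\to0$ along a sequence on which $k$ is constant. The degrees and lengths of $H$ and $G$ are bounded independently of $\delta$. After normalizing $(H;G)$ and passing to a subsequence, we obtain a nonzero limit, again denoted $(H;G)$, with

$$\|H\|^2\sum_{j=1}^B(t-j)^2\|\xi_j\|^2=\|G\|^2. \tag{18}$$

In particular, $H\ne0$. The remainder on division by a monic polynomial of fixed degree depends continuously on both polynomials. Hence (17) holds in the limit with $q_j=(t-j)^2$.

Fix $j\in J_k$ and substitute $\xi_j=\theta/(t-j)$, where $\theta\in\mathbb R^3$. By (17), $H$ and $G$ remain polynomial vectors, and their terms of odd degree in $\theta$ retain a factor $t-j$. Setting $t=j$ therefore gives polynomial vectors $H_j,G_j$ that are *even* in $\theta$ and satisfy

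$$\|H_j\|^2\Big(\|\theta\|^2+\sum_{j'\ne j}(j-j')^2\|\xi_{j'}\|^2\Big)=\|G_j\|^2.$$

Because they are even, replacing $\theta$ by $i\theta$ produces vectors $\widetilde H_j,\widetilde G_j$ that still have real coefficients. These satisfy

$$\|\widetilde H_j\|^2\Big(-\|\theta\|^2+\sum_{j'\ne j}(j-j')^2\|\xi_{j'}\|^2\Big)=\|\widetilde G_j\|^2.$$

The expression in parentheses is negative on a nonempty open set of real points, and $\widetilde H_j$ must vanish there. Hence $H_j=0$.

Let $c(t)$ be the coefficient of $\xi^\beta$ in an entry of $H$. If $|\beta_j|=0$, then $c(j)$ is a coefficient of $H_j$, so $c(j)=0$. If $|\beta_j|>0$, then $c(j)=0$ by (17). Thus $c$ vanishes at every $j\in J_k$. Its degree is less than $|J_k|$, so $c=0$. This gives $H=0$, a contradiction. □

## 4 Two Real Constraints and Three Complex Constraints

We now prove Theorem 2.3. Section 4.1 constructs a quadratic form that is positive on an affine part of the intersection of two quadrics. Section 4.2 shows that this form inherits the obstruction of Theorem 3.1, and that the obstruction survives perturbation. Section 4.3 turns the quadrics into ellipsoids.

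Throughout, $e=3d$, and $\delta,\varepsilon$ are fixed as in Theorem 3.1.

### 4.1 Three quadratic forms

For $y,z\in\mathbb R^3$ put

$$[y,z]=y_1z_1-\tfrac12(y_0z_2+y_2z_0),\qquad [y]=[y,y],\qquad \ell(y)=\tfrac12(y_0+y_2).$$

Since $[y]=y_1^2+\frac14(y_0-y_2)^2-\ell(y)^2$, the form $[\cdot]$ is positive definite on $\ker\ell$. Let

$$\rho_j(y,z)=\big(\mu_j(z)-j\mu_j(y);\ \delta\nu_j(y)\big),\qquad M(y)=\sum_j\mu_j(y)^2.$$

Note that $\rho_j(\hat u,t\hat u)=r_j(t,u)$. For a parameter $\kappa>0$, define quadratic forms in $X=(y;z;x_1;\dots;x_B)$ by

$$\begin{aligned}
Q_0&=[z]+\sum_j\Big((j^2+\delta^2)\|x_j\|^2-2\kappa\,x_j^T\rho_j(y,z)\Big)+\kappa^2(1+2\kappa)M(y),\\
Q_1&=[y]+\sum_j\|x_j\|^2,\\
Q_2&=[y,z]+\sum_jj\|x_j\|^2.
\end{aligned}$$

For every real $t$,

$$Q_0-2tQ_2+t^2Q_1=[z-ty]+\sum_j\Big(q_j(t)\|x_j\|^2-2\kappa\,x_j^T\rho_j(y,z)\Big)+\kappa^2(1+2\kappa)M(y). \tag{19}$$

We extend each real quadratic form to a Hermitian form by $Q(X)=Q(\Re X)+Q(\Im X)$. Identities (7) and (19) remain valid for these extensions.

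**Lemma 4.1.** *If $\kappa$ is small enough, then $Q_0(X)>0$ for every real or complex $X$ with*

$$\ell(y)=1,\qquad \ell(z)\in\mathbb R,\qquad Q_1(X)\le0,\qquad Q_2(X)=0.$$

**Proof:** Choose $c>0$ such that $[v]\ge cM(v)$ on $\ker\ell$. Put $t=\ell(z)$ and $v=z-ty$, so that $\ell(v)=0$.

From $Q_1\le0$ we get $[y]\le0$. By (7), $\|\nu_j(y)\|\le|\mu_j(y)|$, and hence

$$\|\rho_j(y,ty)\|^2\le q_j(t)|\mu_j(y)|^2.$$

We also have $M(y)>0$. Otherwise $\mu_j(y)$ and $\nu_j(y)$ would both vanish, which forces $y=0$.

Since $\rho_j(y,z)=\rho_j(y,ty)+(\mu_j(v);0;0)$ and $q_j\ge\delta^2$,

$$\frac{\|\rho_j(y,z)\|^2}{q_j(t)}\le(1+\kappa)|\mu_j(y)|^2+\frac{1+\kappa^{-1}}{\delta^2}|\mu_j(v)|^2.$$

The left-hand side of (19) is at most $Q_0(X)$. Minimizing its right-hand side over the $x_j$ gives

$$Q_0(X)\ge\Big(c-\frac{\kappa(1+\kappa)}{\delta^2}\Big)M(v)+\kappa^3M(y).$$

This is positive when $\kappa(1+\kappa)\le c\delta^2$. □

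### 4.2 The obstruction on an intersection of two quadrics

Let $\mathcal A$ be the real affine hyperplane $\ell(y)=1$. We use the coordinates

$$\zeta=\big(y_1;\ \tfrac12(y_0-y_2);\ z;\ x_1;\dots;x_B\big)\in\mathbb R^{n_0},\qquad n_0=3B+5.$$

Quadratic forms in $X$ correspond bijectively to quadratic functions on $\mathcal A$, and we identify the two.

**Theorem 4.1.** *If $\kappa$ is small enough, then $(Q_0,Q_1,Q_2)$ has an open neighborhood $\mathcal N$ with the following property. Let $(P_0,P_1,P_2)\in\mathcal N$ and*

$$Y=\{\zeta\in\mathcal A:P_1(\zeta)=P_2(\zeta)=0\}.$$

*If polynomial vectors $h,g$ of degree at most $d$ satisfy $\|h\|^2P_0=\|g\|^2$ on $Y$, then $h$ vanishes on $Y$.*

**Proof:** When $y_0=1$, the equations $Q_1=Q_2=0$ can be solved for $y_2$ and $z_2$. Their solutions are parametrized by the cubic map $X=\Psi(t,u,v,x)$, where $t,u,v\in\mathbb R$ and

$$y=\Big(1;\ u;\ u^2+\sum_j\|x_j\|^2\Big),\qquad z=ty+\Big(0;\ v;\ 2uv+2\sum_j(j-t)\|x_j\|^2\Big). \tag{20}$$

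Here $[z-ty]=v^2$. By (19) and (9), as $\kappa\to0$,

$$\kappa^{-2}\,Q_0\big(\Psi(t,u,\kappa v,\kappa x)\big)\longrightarrow v^2+\Phi(t,u,x)$$

coefficientwise, with bounded degrees.

The limit has no multiplier of order $e$. Indeed, comparing the lowest powers of $v$ in such an identity would give a multiplier of order $e$ for $\Phi$. By part 3 of Lemma A.1,

$$Q_0\circ\Psi\ \text{ has no multiplier of order }3d \tag{21}$$

for all small $\kappa$. Fix such a $\kappa$.

Suppose that no neighborhood has the stated property. Then there is a sequence of triples $(P_0,P_1,P_2)$ converging to $(Q_0,Q_1,Q_2)$, each with vectors $h,g$ that violate the conclusion. We may take these vectors to have fixed lengths. Using $\ell(y)$, homogenize $h$ to degree $d$ and $g$ to degree $d+1$. The identity then holds wherever $P_1=P_2=0$ and $\ell(y)\ne0$.

For $p\in\{d,d+1\}$, choose a complement $V_p$ of the ideal $(Q_1,Q_2)$ in the space of forms of degree $p$. Consider the linear map

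$$(U,U_1,U_2)\mapsto U+U_1P_1+U_2P_2,$$

where $U\in V_p$ and $U_1,U_2$ are forms of degree $p-2$ (zero if $p<2$). It is onto the forms of degree $p$ when $(P_1,P_2)=(Q_1,Q_2)$, and therefore also for nearby pairs.

Far enough along the sequence, we may thus assume that the entries of $h$ lie in $V_d$ and those of $g$ in $V_{d+1}$. This does not change their values on $Y$, so $h$ remains nonzero. Normalize $(h;g)$ and pass to a nonzero limit $(\bar h;\bar g)$.

At every point in the image of $\Psi$ we have $\ell(y)>0$, and the Jacobian of $(Q_1,Q_2)$ with respect to $(y_2,z_2)$ has determinant $1/2$. By the implicit function theorem, each such point is a limit of real common zeros of $P_1$ and $P_2$. Hence

$$\|\bar h\circ\Psi\|^2\,(Q_0\circ\Psi)=\|\bar g\circ\Psi\|^2.$$

Since $\deg(\bar h\circ\Psi)\le3d$, statement (21) forces $\bar h\circ\Psi=0$, and then $\bar g\circ\Psi=0$. By Lemma A.2, all entries of $\bar h$ and $\bar g$ lie in the ideal $(Q_1,Q_2)$. They also lie in the chosen complements, so they are zero. This is a contradiction. □

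### 4.3 Proof of Theorem 2.3

Fix $\kappa$ so that Lemma 4.1 and Theorem 4.1 both apply. Since $K=27d+11$,

$$n_0\le(3d+1)\,4^{27d+12}\le2^{56d+24}\le2^{80d}\le n.$$

*The instances.* Write the variables as $(\zeta;x')\in\mathbb F^{n_0}\times\mathbb F^{n-n_0}$. Choose $\gamma>0$ so small that $(Q_0,\,Q_1+\gamma\|z\|^2,\,Q_2)\in\mathcal N$, and define

$$f_1=-Q_1-\gamma\|z\|^2-\|x'\|^2,\qquad f_2=f_1-\gamma'Q_2. \tag{22}$$

The function $f_1$ is strongly concave, and we choose $\gamma'>0$ small enough that $f_2$ is too. In the complex case we add a third strongly concave constraint,

$$f_3=f_1+\Im\,\ell(z).$$

All the constraint functions equal $1$ at the origin, so both instances are ellipsoidal.

Wherever all the constraints vanish, Lemma 4.1 gives $Q_0>0$. Thus $\sum_{j=1}^mf_j$ is bounded away from zero on the compact set of feasible points with $Q_0\le0$. For a large enough constant $C$, the objective

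$$f_0=Q_0+C\sum_{j=1}^mf_j$$

is therefore positive on the whole feasible set. By compactness, all nearby data also define ellipsoidal instances with positive optimal value.

*Restriction to a slice.* From now on, write a point in real coordinates as $(\zeta,\eta)$. Here $\zeta\in\mathbb R^{n_0}$, and $\eta$ collects the remaining coordinates, namely $x'$ and all imaginary parts. To a base point $(\bar\zeta,\bar\eta)$ we associate the following quadratic functions of $\zeta$:

$$\psi_j=f_j(\cdot,\bar\eta)-f_j(\bar\zeta,\bar\eta)\qquad(1\le j\le m),$$

$$P_0=f_0(\cdot,\bar\eta)-C\sum_{j=1}^m\psi_j,\qquad P_1=-\psi_1,\qquad P_2=\frac{\psi_1-\psi_2}{\gamma'}. \tag{23}$$

In the complex case $\psi_3=\psi_1$, because $\Im\,\ell(z)$ depends only on $\eta$. In both cases, then, all the $\psi_j$ vanish on $Y=\{P_1=P_2=0\}$. This set contains $\bar\zeta$.

Let $\zeta_0=(1;0;\dots;0)$. All the constraints vanish at $(\zeta_0,0)$. For this base point, the triple (23) is $(Q_0,\,Q_1+\gamma\|z\|^2,\,Q_2)$, which lies in $\mathcal N$.

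By concavity, the points $(s\zeta_0,0)$ with $0\le s<1$ are strictly feasible. The triple (23) depends continuously on the base point and on the data. Hence there is a nonempty open set $\mathcal U$ of strictly feasible base points whose triples lie in $\mathcal N$. In the real case we can choose $\mathcal U$ so that this remains true for all data near $(f_0,f_1,f_2)$, and the rest of the proof applies to all such data.

*The contradiction.* Suppose that $\sigma f_0=\tau$ is a certificate of order $d$. Since $\sigma\ne0$, there is a base point $(\bar\zeta,\bar\eta)\in\mathcal U$ at which $\sigma$ does not vanish.

On $Y\times\{\bar\eta\}$, every constraint function is a positive constant, and $f_0=P_0$. By (5), $\sigma$ and $\tau$ coincide there with $\|h\|^2$ and $\|g\|^2$ for polynomial vectors $h,g$ in $\zeta$ of degree at most $d$. Thus $\|h\|^2P_0=\|g\|^2$ on $Y$, while $h(\bar\zeta)\ne0$. This contradicts Theorem 4.1. □

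The same construction gives a lower bound for refuting equations.

**Corollary 4.1.** *Let $d\ge1$ and $n\ge2^{80d}$. There are three quadratic polynomials $p_1,p_2,p_3$ on $\mathbb R^{n+1}$, without a common real zero, such that every polynomial identity*

$$-1=\|g\|^2+\lambda_1p_1+\lambda_2p_2+\lambda_3p_3$$

*has $\deg g>d$.*

**Proof:** Take $p_1=f_1$, $p_2=f_2$ and $p_3=f_0+s^2$, using the real instance above and a new variable $s$. Suppose that $\deg g\le d$, and write $g=g_0+sg_1$ with $g_0,g_1$ even in $s$.

Average the identity over $s\mapsto\pm s$, substitute $s^2=-f_0$, and set $x'=0$. This gives

$$\|g_1\|^2Q_0=1+\|g_0\|^2$$

on the nonempty set $\{Q_1+\gamma\|z\|^2=Q_2=0\}\subseteq\mathcal A$, where $g_0,g_1$ still have degree at most $d$. The vector $g_1$ cannot vanish on this set, contrary to Theorem 4.1. □

## A Technical Results

**Lemma A.1.**

1. *If the entries of $h$ lie in a finite-dimensional space $V$ of polynomials, then $\|h\|^2=\|\tilde h\|^2$ for a vector $\tilde h$ with $\dim V$ entries, all in $V$.*
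2. *Assign nonnegative integer weights to the variables. If $h_w$ is the nonzero part of $h$ of highest (lowest) weight, then $\|h_w\|^2$ is the nonzero part of $\|h\|^2$ of highest (lowest) weight.*
3. *Among the polynomials of degree at most $c$ in a fixed set of variables, those with a multiplier of order $e$ form a closed set.*

**Proof:** For part 1, factor the positive semidefinite Gram matrix of $\|h\|^2$ in a basis of $V$. Part 2 holds because a sum of squares of real polynomials vanishes only if each polynomial does.

For part 3, consider a convergent sequence of polynomials $f$ with identities $\|h\|^2f=\|g\|^2$. By parts 1 and 2, the vectors $(h;g)$ may be taken in one finite-dimensional space. Normalize them and pass to a nonzero limit. The limit satisfies the identity for the limiting $f$. Its component $h$ is nonzero, since $h=0$ would force $g=0$. □

**Lemma A.2.** *A form that vanishes on the image of the map $\Psi$ in (20) lies in the ideal $(Q_1,Q_2)$.*

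**Proof:** Let $U$ be such a form. After setting $y_0=1$, reduction modulo $Q_1$ and $Q_2$ eliminates $y_2$ and $z_2$. It leaves a polynomial in the free coordinates that vanishes identically. Homogenizing gives $y_0^cU\in(Q_1,Q_2)$ for some $c$. It remains to show that a factor $y_0$ can be cancelled.

Suppose that $y_0U=U_1Q_1+U_2Q_2$, and let a bar denote setting $y_0=0$. The form $\bar Q_1=y_1^2+\sum_j\|x_j\|^2$ is irreducible. It does not divide $\bar Q_2$, which contains the term $y_1z_1$. From $\bar U_1\bar Q_1+\bar U_2\bar Q_2=0$ we therefore get $\bar U_1=R\bar Q_2$ and $\bar U_2=-R\bar Q_1$ for some polynomial $R$. Then

$$y_0U=(U_1-RQ_2)Q_1+(U_2+RQ_1)Q_2,$$

and both coefficients on the right are divisible by $y_0$. Hence $U\in(Q_1,Q_2)$. □
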